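# How Many Units Can Go Missing Unnoticed? Sharp Limits for Sequential Sample Ratio Mismatch Tests with an Intact Control Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential sample ratio mismatch tests are meant to reveal missing data in randomized experiments. We determine how much data can be missing when such a test never rejects. We consider a fixed, simply randomized design in which the control arm, of probability $p$, loses no units and the test sees only the arms of the recorded units, in order. Let $D_n$ be the number lost among the first $n$ units. We construct an anytime-valid test under which, almost surely on non-rejection,
$$\limsup_{n\to\infty}\frac{D_n}{\sqrt{2\frac{1-p}{p}\,n\log\log n}}\le\kappa .$$
Here $\kappa=1$ if potential missingness is independent of the assignments, $\kappa=1+1/\sqrt2$ if it may depend on past assignments, and $\kappa=2$ if it may also depend on future ones. No sequential test can improve any of these constants. For losses that eventually stay above a concave function, we give a necessary and sufficient condition for detection with power one, which losses of order $\sqrt{n/\log n}$ satisfy. Tests that reject on the basis of the current counts alone, including Bayes factor tests with any prior on the assignment probabilities, are strictly weaker. Their best constant is $2$ in place of $1+1/\sqrt2$, and their threshold for persistent loss is $\sqrt{n/\log\log n}$.

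## 1 Introduction

Randomization protects a causal comparison only if the randomized units reach the analysis. In online experiments, faulty logging and filtering often remove units from a treatment arm, and the resulting imbalance is known as a sample ratio mismatch (Fabijan et al., 2019). Lindon and Malek (2020, 2022) proposed monitoring for it continuously. With $d\ge2$ arms, their null hypothesis is that the recorded arms follow the design
$$x_1,x_2,\ldots\ \text{i.i.d.},\qquad \mathbb P(x_i=j)=\theta_{0,j}>0,\quad j=1,\dots,d. \tag{1}$$
They reject when a multinomial-Dirichlet Bayes factor reaches $1/u$. This test has Type-I error at most $u$ and power one against every other i.i.d. law.

Missing data need not produce an i.i.d. stream. A fault can be intermittent, a queue can overflow in response to recent traffic, and a cleaning job can inspect a whole batch before discarding part of it. An experimenter whose test has not rejected would like to know how many units may have been lost. Some restriction is needed for this question to have an answer, because deleting half the units of every arm at random leaves the law (1) unchanged. We assume that the control arm is intact, a special case of the monotone attrition of Lee (2009).

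Existing methods give partial answers. The Dirichlet test can miss a loss of order $\sqrt{n\log n}$, as we show in section 4. When the variance does not vanish, the guarantees of Durand and Wintenberger (2025) for betting tests against time-varying alternatives begin at the same order. Iterated logarithm boundaries (Robbins and Siegmund, 1970; Howard et al., 2021) do better. They readily give the bound in the abstract with $\kappa=2$, and with $\kappa=1$ in the independent case. Since no valid boundary on the counts is narrower to first order, one might expect this to be the end of the matter.

We show that the order of arrival contains further information about missing data, and we find the limits of tests with and without it. Section 2 defines the missing data mechanisms and the test. Section 3 states the results, chief among them the constant $1+1/\sqrt2$ and its matching lower bound. Section 4 compares the Dirichlet test with these limits. Section 5 discusses related work. Proofs are in the appendix.

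## 2 A Sequential Test for Missing Units

Arm 1 is the control. Put $p=\theta_{0,1}$ and $q=1-p$, and call all other units *treated*. A *mechanism* is a random sequence $\xi_i\in\{0,1\}$ with $\xi_i=0$ whenever $x_i=1$. Units with $\xi_i=1$ are deleted, and $D_n=\sum_{i\le n}\xi_i$. We distinguish three nested classes.

- An **oblivious** mechanism has $\xi_i=w_{i,x_i}$, where the array $w$ is independent of the assignments. This is the usual potential outcomes model, in which $w$ may depend arbitrarily on covariates and potential outcomes.
- In an **online** mechanism, $\xi_i$ is a function of $x_1,\dots,x_i$ and of a random element $\omega$ independent of the assignments.
- A **retrospective** mechanism is unrestricted.

The arms of the remaining units form the recorded stream $y_1,y_2,\ldots$, which carries no mark where a unit was deleted. Let $\mathbb P_0$ be its law when nothing is deleted. A *level-$u$ test*, for $0<u<1$, is a stopping time $\tau$ of the recorded stream with $\mathbb P_0(\tau<\infty)\le u$.

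A test is *count-based* if it is the first time that the vector of recorded counts enters a fixed set $R\subseteq\mathbb N^d$. The counts determine the sample size, so this class contains all time-varying boundaries on the counts. It also contains the Bayes factor test for every prior on the assignment probabilities.

We use the control units as a clock. Let $T_m$ be the index of the $m$th control. The $j$th *gap* consists of the units after control $j-1$, up to and including control $j$. Let $G_j$ be the number of treated units assigned in this gap, and $H_j\le G_j$ the number recorded. The $G_j$ are i.i.d. geometric, with
$$\mu=\mathbb EG_1=\frac qp,\qquad \sigma^2=\operatorname{Var}G_1=\frac q{p^2},\qquad \psi(t)=\log\mathbb Ee^{t(G_1-\mu)}=\log\frac{p}{1-qe^t}-t\mu .$$
Define
$$X_m=\sum_{j\le m}(G_j-\mu),\qquad Y_m=\sum_{j\le m}(H_j-\mu),\qquad L_m=X_m-Y_m=D_{T_m}.$$
Only $Y$ is observed. Let $W_m=\max_{0\le i\le m}(Y_i-Y_m)$ be its drawdown, as in Page (1954). The iterated logarithm scales in the two clocks are
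$$a(n)=\sqrt{2(q/p)\,n\log\log n},\qquad b(m)=\sqrt{2\sigma^2m\log\log m}.$$
Since $T_m/m\to1/p$ and $D_n$ is nondecreasing,
$$\limsup_n D_n/a(n)=\limsup_m L_m/b(m)\quad\text{a.s.} \tag{2}$$

Fix a positive nonincreasing sequence $\lambda$ with $V_m=\sum_{j\le m}\lambda_j^2\to\infty$. Following Robbins and Siegmund (1970), let $\nu$ have density $\{\eta\log(1/\eta)(\log\log(1/\eta))^2\}^{-1}$ on $(0,\eta_0]$, where $\eta_0=\min\{e^{-e},\frac12\log(1/q)\}$. Its total mass is at most one. Our statistic is
$$E_m=\frac12\int\cosh(\eta W_m)\,e^{-m\psi(\eta)}\,\nu(d\eta)+\frac12\sum_{r\ge1}2^{-r}\exp\Big(-2^{-r}\sum_{j\le m}\lambda_j(H_j-\mu)-\frac{4^{-r}\sigma^2V_m}{2}\Big). \tag{3}$$
The test $\tau_\lambda$ rejects at the arrival of the first control $m$ for which $E_m\ge1/u$. The first term responds to one large fall in the treated count. The second accumulates small deficits over many time scales.

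## 3 Theoretical Results

We begin with validity and with what can be concluded when the test does not reject.

**Lemma 3.1.** *The test $\tau_\lambda$ has level $u$. Under every mechanism, almost surely on $\{\tau_\lambda=\infty\}$,*
$$\limsup_m \frac{W_m}{b(m)}\le1\qquad\text{and}\qquad \sum_{j\le m}\lambda_j(L_j-L_{j-1})=o(V_m). \tag{4}$$

The proof is in appendix A. The next two theorems form the main result. In both,
$$\kappa=\begin{cases}1&\text{for oblivious mechanisms,}\\ 1+1/\sqrt2&\text{for online mechanisms,}\\ 2&\text{for retrospective mechanisms.}\end{cases}$$

**Theorem 3.1.** (Upper Bounds on Hidden Loss) *Let $\lambda_j=(j\log(j+2))^{-1/2}$. Under every mechanism in a given class,*
$$\limsup_n D_n/a(n)\le\kappa\qquad\text{a.s. on }\{\tau_\lambda=\infty\}.$$

**Theorem 3.2.** (Matching Lower Bounds) *For every $\varepsilon>0$, each class contains a mechanism such that $\limsup_n D_n/a(n)\ge\kappa$ almost surely, and the law of the entire recorded stream is within $\varepsilon$ of $\mathbb P_0$ in total variation. Every level-$u$ test therefore rejects under this mechanism with probability at most $u+\varepsilon$.*

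The proofs are in appendices B and D. The idea behind the middle constant is as follows. A loss is a rise of the hidden walk $X$ plus a fall of the observed walk $Y$. Among the first $K\asymp\log m$ geometric time scales, the largest fluctuation of either walk is about $\sqrt{2\log K}$ standard deviations. Adding the two gives the constant 2.

The second term of (3), however, allows substantial deletion on only $K^{1/2+o(1)}$ of these scales. An online mechanism must begin deleting at a scale before it sees the rise of $X$ that will cover the loss. With $K^{1/2+o(1)}$ attempts, the best rise it meets is about $\sqrt{\log K}$ standard deviations. This reduces the contribution of $X$ from $1$ to $1/\sqrt2$. The lower bound shows that a mechanism can obtain both contributions at once while leaving the law of the stream almost unchanged.

These theorems concern losses that are large infinitely often. Losses that remain large can be detected at a much smaller scale.

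**Theorem 3.3.** (Persistent Loss) *Let $f$ be concave, nondecreasing and unbounded on the nonnegative integers, with $f(0)=0$. Put $\lambda_n=f(n)-f(n-1)$.*

*(a) If $\sum\lambda_n^2=\infty$, then under every mechanism $\tau_\lambda<\infty$ almost surely on $\{\liminf_n D_n/f(n)>0\}$.*

*(b) If $\sum\lambda_n^2<\infty$, then for every $\varepsilon>0$ there is an oblivious mechanism with $D_n/f(n)\to1$ almost surely whose recorded law is within $\varepsilon$ of $\mathbb P_0$ in total variation.*

The proof is in appendix C. In particular, the test of Theorem 3.1 detects every persistent loss of order $\sqrt{n/\log n}$, although such a loss is a vanishing fraction of the standard deviation of the counts. For any $\gamma>1/2$, no test has this guarantee at order $\sqrt n/(\log n)^\gamma$.

Our last result gives the exact cost of using only the current counts.

**Theorem 3.4.** (Count-Based Tests) *Fix a count-based level-$u$ test and $\varepsilon>0$.*

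*(a) There is an online mechanism with $\limsup_n D_n/a(n)\ge2$ almost surely under which the test rejects with probability at most $u+\varepsilon$.*

*(b) For every $c>0$, there is an oblivious mechanism with $D_n\ge c\sqrt{n/\log\log n}$ for all large $n$, almost surely, under which the test rejects with probability at most $u+\varepsilon$.*

*Both statements are sharp, in the following sense.*

*(c) Some count-based level-$u$ test ensures $\limsup_n D_n/a(n)\le2$ almost surely on non-rejection, under every mechanism.*

*(d) For every sequence $h(n)\to\infty$, some count-based level-$u$ test rejects almost surely on the event that $D_n\ge h(n)\sqrt{n/\log\log n}$ for all large $n$, under every mechanism.*

The proof is in appendix E. It makes no assumption on the shape of the rejection region.

## 4 Examples

### 4.1 The Multinomial-Dirichlet Test

Fix any Dirichlet prior and $0<c<1$, and let $f(n)=c\sqrt{(d-1)(q/p)\,n\log n}$. For a large $n_0$, delete each treated unit $i>n_0$ independently with probability $(f(i)-f(i-1))/q$, using the same coins for every $n_0$. Then $D_n\sim f(n)$ almost surely.

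Write $\Delta=f(n)-f(n_0)$. After $n$ assignments, the recorded counts differ from their intended shares by $p\Delta+o(f(n))$ in the control arm and by $-\theta_{0,j}p\Delta/q+o(f(n))$ in arm $j\ge2$. This holds almost surely, uniformly in $n_0\le n$, by the strong law and the law of the iterated logarithm. Pearson's statistic is therefore
$$\chi^2=\frac{p\Delta^2}{qn}+o(\log n)\le(c^2+o(1))(d-1)\log n .$$
By Stirling's formula, the log Bayes factor is $(\frac12+o(1))\chi^2-\frac{d-1}2\log n+O(1)$, which tends to $-\infty$. Hence the probability of rejection is at most $u+o(1)$ as $n_0\to\infty$. The posterior probability of the null tends to one while order $\sqrt{n\log n}$ units disappear.

### 4.2 A Balanced A/B Test

For $d=2$ and $p=1/2$ we have $a(n)=\sqrt{2n\log\log n}$, and the results compare as follows.

| Test | Bound on $\limsup D_n/a(n)$, online mechanisms | Persistent loss |
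|---|---|---|
| Dirichlet Bayes factor | $\infty$ | can miss $c\sqrt{n\log n}$ for $c<1$ |
| Best count-based test | $2$ | threshold at $\sqrt{n/\log\log n}$ |
| Test of Theorem 3.1 | $1+1/\sqrt2$, which is optimal | detects $c\sqrt{n/\log n}$ for all $c>0$ |

## 5 Discussion

Counts are sufficient against i.i.d. alternatives, and Lindon and Malek (2020) build their diagnostic on them. Theorem 3.4 shows that for missing data this restriction has a cost that no choice of prior removes.

Square-root limits on undetectable interference are familiar from covert communication (Bash et al., 2013). They have been proved for packet insertion into a Poisson stream (Soltani et al., 2016) and, recently, for history-dependent attacks on Markov decision processes (Santi et al., 2026). Those results bound what can be hidden up to a given horizon. Ours bound the realized loss over all horizons at once, which is where the iterated logarithm and the three constants arise.

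Robust testing also compares oblivious adversaries with adversaries who see the whole sample (Canonne et al., 2023; Blanc and Valiant, 2024). These correspond to our first and third classes. We know of no earlier counterpart of the online constant or of Theorem 3.4.

Several ingredients are classical. The upper bounds 1 and 2 are routine consequences of the law of the iterated logarithm. The oblivious construction in Theorem 3.2 applies the sparse mixtures of Ingster (1997) and Donoho and Jin (2004) across time scales. The criterion in Theorem 3.3 is that of Kakutani (1948) for product measures. What is added there is that one test covers every mechanism above $f$, including dependent and anticipating ones.

If some arm is intact but its identity is unknown, one can run our test at level $u/d$ with each arm in the role of control. The guarantees then hold with $p$ equal to the probability of the intact arm.

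Type-I error control holds at all sample sizes, but the statements about loss are asymptotic, with $\theta_0$ fixed. We do not claim that (3) stops sooner than the Dirichlet test in an experiment of moderate size.

## A Type-I Error and the Consequences of Not Rejecting

Throughout the appendices, $C$ denotes a finite constant that may change between occurrences. It depends only on $\theta_0$ and on parameters held fixed in the argument.

The function $\psi''(t)=qe^t/(1-qe^t)^2$ is increasing, and $\psi(0)=\psi'(0)=0$. Hence
$$0\le\psi(-\eta)\le\sigma^2\eta^2/2\le\psi(\eta)\qquad(\eta\ge0), \tag{5}$$
with $\psi(\eta)=\infty$ for $\eta\ge\log(1/q)$. Also $\psi(t)\sim\sigma^2t^2/2$ and $\psi'(t)\sim\sigma^2t$ as $t\to0$.

**Proof of Lemma 3.1.** We have $W_m=(W_{m-1}-H_m+\mu)^+\le|W_{m-1}-H_m+\mu|$. Under the null, (5) therefore gives
$$\mathbb E_0[\cosh(\eta W_m)\mid H_1,\dots,H_{m-1}]\le\tfrac12\big(e^{\eta W_{m-1}+\psi(-\eta)}+e^{-\eta W_{m-1}+\psi(\eta)}\big)\le e^{\psi(\eta)}\cosh(\eta W_{m-1}).$$
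Each exponential in the second term of (3) is also a null supermartingale, by (5). Thus $E_m$ is a nonnegative null supermartingale with $E_0\le1$. The inequality of Ville (1939) gives $\mathbb P_0(\sup_mE_m\ge1/u)\le u$.

Now suppose $E_m<1/u$ for all $m$. Fix $\epsilon>0$ and let $\eta_m=b(m)/(\sigma^2m)$. The interval $[\eta_m,(1+\epsilon)\eta_m]$ has $\nu$-mass $(\log m)^{-1-o(1)}$. Restricting the integral in (3) to it yields
$$\eta_mW_m\le m\psi((1+\epsilon)\eta_m)+(1+o(1))\log\log m=\big((1+\epsilon)^2+1+o(1)\big)\log\log m .$$
Since $\eta_mb(m)=2\log\log m$, letting $\epsilon\downarrow0$ proves the first part of (4).

Because $\sum\lambda_j^2/V_j^2<\infty$, Kolmogorov's strong law gives $\sum_{j\le m}\lambda_j(G_j-\mu)=o(V_m)$ almost surely. Substitute $H_j=G_j-(L_j-L_{j-1})$ in the $r$th summand of (3). That summand is bounded in $m$, so
$$\sum_{j\le m}\lambda_j(L_j-L_{j-1})\le\big(2^{-r-1}\sigma^2+o(1)\big)V_m .$$
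Letting $r\to\infty$ proves the second part. ∎

## B Upper Bounding the Hidden Loss

We prove Theorem 3.1, using (2) to pass between the clocks.

**Retrospective mechanisms.** We have $L_m=X_m-Y_m\le X_m+W_m$. The law of the iterated logarithm for $X$ and (4) give the constant 2.

**Oblivious mechanisms.** Condition on $w$. Then $D_n$ is a sum of independent indicators, with mean $\bar D_n$ say. If $\bar D_n$ is bounded, so is $D_n$. Otherwise $D_n/\bar D_n\to1$ almost surely. It suffices to show that the test rejects almost surely when $\limsup\bar D_n/a(n)>c>1$.

In that case there are deterministic $n_l\to\infty$ with $D_{n_l}\ge c\,a(n_l)$ eventually. Choose $\epsilon>0$ with $\sqrt{1+\epsilon}<c$, and put $t_l=\lceil(1+\epsilon)pn_l\rceil$. Then $T_{t_l}\ge n_l$ eventually, and $b(t_l)\sim\sqrt{1+\epsilon}\,a(n_l)$. Moreover $X_{t_l}/b(t_l)\to0$ in probability, hence almost surely along a subsequence. Since $W_m\ge L_m-X_m$, we get $\limsup W_m/b(m)\ge c/\sqrt{1+\epsilon}>1$. By (4), the test rejects.

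**Online mechanisms.** Let $\mathcal F_m$ be generated by $\omega$ and the first $m$ assigned gaps. Then $X$ and $L$ are adapted, and $G_{m+1}$ is independent of $\mathcal F_m$. Fix $\gamma>1$ and $\epsilon>0$, and define
$$t_k=\lceil\gamma^k\rceil,\qquad \rho_k=\inf\{m:L_m\ge\sqrt{t_k}\}.$$
Call $k$ *active* if $\rho_k\le t_k$, and let $N_k$ be the number of active indices up to $k$. The $\rho_k$ are nondecreasing stopping times, so $N_k$ is $\mathcal F_{\rho_k}$-measurable.

*Few indices are active.* For $j\le t_K$ we have $j^{-1/2}\le C\sqrt K\,\lambda_j$, and $V_{t_K}=O(\log K)$. On non-rejection, (4) gives
$$N_K\le\sum_{k\le K}\frac{L_{t_k}}{\sqrt{t_k}}\le C\sum_{j\le t_K}\frac{L_j-L_{j-1}}{\sqrt j}=O(\sqrt K\log K). \tag{6}$$

*The hidden walk rises little after activation.* Let $B_k$ be the event that $k$ is active and
$$X_{t_k}-X_{\rho_k}>v_k:=\sqrt{2\sigma^2t_k(\tfrac12+3\epsilon)\log k}.$$
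Apply the strong Markov property and Chernoff's bound with $\eta=v_k/(\sigma^2t_k)$. For $k$ at least some deterministic $k_0$,
$$\mathbb P(B_k\mid\mathcal F_{\rho_k})\le e^{-\eta v_k+t_k\psi(\eta)}\,\mathbf 1\{k\text{ active}\}\le k^{-1/2-2\epsilon}\,\mathbf 1\{k\text{ active}\}.$$
Distinct active indices have distinct positive values of $N_k$. Therefore
$$\sum_{k\ge k_0}\mathbb P\big(B_k,\ N_k\le k^{1/2+\epsilon}\big)\le\mathbb E\sum_{k\text{ active}}N_k^{-\frac{1/2+2\epsilon}{1/2+\epsilon}}\le\sum_{r\ge1}r^{-\frac{1/2+2\epsilon}{1/2+\epsilon}}<\infty .$$
By the Borel–Cantelli lemma and (6), almost surely on non-rejection only finitely many $B_k$ occur.

*Conclusion.* If $k$ is inactive, then $L_{t_k}<\sqrt{t_k}=o(b(t_k))$. If $k$ is active and $B_k$ fails, then
$$L_{t_k}=L_{\rho_k}+(X_{t_k}-X_{\rho_k})+(Y_{\rho_k}-Y_{t_k})\le\sqrt{t_k}+\max_{j\le t_k}G_j+v_k+W_{t_k}.$$
The maximum is $O(\log t_k)$ almost surely, and $v_k\sim\sqrt{1/2+3\epsilon}\,b(t_k)$. By (4) and the monotonicity of $L$,
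$$\limsup_m L_m/b(m)\le\sqrt\gamma\,\big(1+\sqrt{1/2+3\epsilon}\big).$$
Let $\gamma\downarrow1$ and $\epsilon\downarrow0$ along sequences. ∎

## C Thinning and Persistent Loss

To *thin at rate $\delta$* is to delete each treated unit independently with probability $\delta$. A geometric count remains geometric under thinning, with its mean multiplied by $1-\delta$. The number deleted is also geometric.

Let $P^\eta$ be the law with density $\exp\{-\eta(h-\mu)-\psi(-\eta)\}$ with respect to the law of $G_1$. It is geometric with mean $\mu+\psi'(-\eta)$. For $\eta>0$ it results from thinning at rate $\delta=-\psi'(-\eta)/\mu$, and $\delta\asymp\eta$ for $\delta\le1/2$.

None of our constructions distinguishes between treatment arms. Given $(H_j)$, the arms of the recorded treated units therefore have their null law, and likelihood ratios can be computed from $(H_j)$ alone.

Under thinning at rate $\delta$, the arm of a recorded unit has law $\theta^\delta$, where $\theta^\delta_1=p/(1-q\delta)$ and $\theta^\delta_j=(1-\delta)\theta_{0,j}/(1-q\delta)$ for $j\ge2$. These probabilities are Lipschitz in $\delta$ and bounded below on $[0,1/2]$, so
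$$D_{KL}(\theta^\delta\|\theta^{\delta'})\le C(\delta-\delta')^2\qquad(0\le\delta,\delta'\le1/2). \tag{7}$$

**Proof of Theorem 3.3.** (a) On the stated event, $L_m\ge D_m\ge cf(m)-c'$ for all $m$, with random $c>0$ and $0\le c'<\infty$. Since $\lambda$ is positive and nonincreasing, summation by parts gives
$$\sum_{j\le m}\lambda_j(L_j-L_{j-1})\ge cV_m-c'\lambda_1 .$$
This is incompatible with (4), so the test rejects.

(b) Delete each treated unit $i\ge n_0$ independently with probability $\lambda_i/q$, which is at most $1/2$ for large $n_0$. The strong law gives $D_n/f(n)\to1$. Given the set of recorded indices, the recorded arms are independent, with law $\theta^{\lambda_i/q}$ at index $i\ge n_0$ and the null law earlier. By (7) and convexity, the divergence of the recorded law from $\mathbb P_0$ is at most $C\sum_{i\ge n_0}\lambda_i^2$. Take $n_0$ large and apply Pinsker's inequality. ∎

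Thinning on a schedule set by the control clock is not oblivious, because that clock depends on the assignments. The next lemma removes this dependence. Given integers $0=e_0<e_1<\cdots$, *block $k$* consists of gaps $e_{k-1}+1,\dots,e_k$.

**Lemma C.1.** *Let $\delta_k\in[0,1/2]$ be random rates, jointly independent of the assignments. Let $Q$ be the recorded law when block $k$ is thinned at rate $\delta_k$, and write $\delta(m)$ for the rate in gap $m$. Let $Q^\circ$ be the recorded law of the oblivious mechanism that thins unit $i$ at rate $\delta(\lceil pi\rceil)$. Then*
$$D_{KL}(Q^\circ\|Q)\le C\sum_k\mathbb E[\delta_k^2]\sqrt{e_k}.$$

**Proof.** Let $c_i$ be the index of the gap containing unit $i$. Under the oblivious mechanism, condition on the rates and on the recorded indices $i_1<i_2<\cdots$. The $y_j$ are then independent, with laws $\theta^{\delta(\lceil pi_j\rceil)}$.

Under $Q$, given the rates and $y_1,\dots,y_{j-1}$, the law of $y_j$ is $\theta^{\delta(c)}$, where $c$ is one plus the number of controls so far. Along the oblivious stream this $c$ equals $c_{i_j}$. Joint convexity, the chain rule and (7) give
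$$D_{KL}(Q^\circ\|Q)\le C\,\mathbb E\sum_i\big(\delta(\lceil pi\rceil)-\delta(c_i)\big)^2\le C\sum_k\mathbb E[\delta_k^2]\,\mathbb E M_k .$$
Here $M_k$ counts the $i$ for which exactly one of the gaps $\lceil pi\rceil$ and $c_i$ lies in block $k$.

Now $c_i\le m$ if and only if $i\le T_m$, while $\lceil pi\rceil\le m$ if and only if $i\le\lfloor m/p\rfloor$. So $M_k$ is at most the sum of $|T_m-\lfloor m/p\rfloor|$ over $m\in\{e_{k-1},e_k\}$. Since $T_m$ has mean $m/p$ and variance $\sigma^2m$, we obtain $\mathbb EM_k\le C\sqrt{e_k}$. ∎

## D Constructing Undetectable Mechanisms

Use blocks with endpoints $m_0=0$ and $m_k=(k!)^4$ for $k\ge1$. Block $k$ has $\ell=\ell_k\sim m_k$ gaps, and $\log\log m_k\sim\log k$. Fix $s\in(0,1)$ and put
$$\zeta=\zeta_k=s\sqrt{2\log k/(\sigma^2m_k)}.$$
For each fixed real $t$, as $k\to\infty$,
$$\ell\psi(t\zeta)=(s^2t^2+o(1))\log k,\qquad \ell\psi'(t\zeta)=(st+o(1))\,b(m_k). \tag{8}$$

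Suppose a block of i.i.d. geometric gaps is thinned at a constant rate, with expected loss of order $b(m_k)$. The variance of the loss is then $O(b(m_k))$. By Chebyshev's inequality,
$$\mathbb P\big(\text{loss}<(1-1/k)\,\mathbb E[\text{loss}]\big)=O(k^2/b(m_k))=o(k^{-2}). \tag{9}$$

Each rule below acts on one block, using only that block and fresh randomness. If the recorded block has density $1+\phi$ with respect to the null, its squared Hellinger distance from the null satisfies
$$h_k^2=\mathbb E_0(\sqrt{1+\phi}-1)^2\le\mathbb E_0\min(|\phi|,\phi^2)\le\mathbb E_0|\phi|^t\qquad(1\le t\le2). \tag{10}$$
For each class and each $s$, we construct rules for all large $k$ such that
$$\sum_kh_k^2<\infty,\qquad\sum_k\mathbb P\big(\text{block }k\text{ loses at least }(\kappa s-o(1))\,b(m_k)\text{ units}\big)=\infty. \tag{11}$$

### D.1 Oblivious and Retrospective Rules

Let $Z_-$ and $Z_+$ be the densities, with respect to the null, of a block of i.i.d. gaps with laws $P^{\zeta}$ and $P^{-\zeta}$ respectively. Put $\pi=1/k$, and choose $t\in(1,2]$ with $s^2t<1$. By (8),
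$$\mathbb E_0(\pi Z_\pm)^t=k^{-t+s^2t(t-1)+o(1)}=k^{-1-(t-1)(1-s^2t)+o(1)}. \tag{12}$$
This is summable and is $o(\pi)$.

For $\kappa=1$, thin the block to $P^\zeta$ with probability $\pi$, and otherwise leave it alone. Then $\phi=\pi(Z_--1)$, so $|\phi|^t\le(\pi Z_-)^t+\pi^t$. By (8) and (9), the block loses at least $(s-o(1))b(m_k)$ units with probability at least $(1-o(1))/k$. Together with (10) and (12), this proves (11). The rule is made oblivious in section D.3.

For $\kappa=2$, inspect the assigned block and select it with probability $\min(1,\pi Z_+)$, with $Z_+$ evaluated at the assigned gaps. Thin a selected block at the rate that maps $P^{-\zeta}$ to $P^\zeta$.

Selection removes a measure with density at most $\pi Z_+$. Its image under thinning has density at most $\pi Z_-$. Thus $|\phi|\le\pi\max(Z_+,Z_-)$, and $\sum h_k^2<\infty$.

The selected measure falls short of the measure with density $\pi Z_+$ by total mass $\mathbb E_0(\pi Z_+-1)^+\le\mathbb E_0(\pi Z_+)^t=o(\pi)$. For gaps with law $P^{-\zeta}$, the expected loss is $\ell(\psi'(\zeta)-\psi'(-\zeta))\sim2s\,b(m_k)$. By (9), the block loses at least $(2s-o(1))b(m_k)$ units with probability at least $(1-o(1))/k$. This proves (11).

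### D.2 The Online Rule

Index the gaps and the walk $Y$ from the start of the block. Fix $c>1$, and put $g=\psi'(-\zeta)<0$ and $A=2\sigma\sqrt\ell$. The *barrier rule* thins each gap to $P^{c\zeta}$ up to and including gap
$$J=\min\{j\ge1:Y_j<gj-A\}\wedge\ell,$$
and then stops deleting. This rule is online. Its recorded block has density
$$Z=\exp\{-c\zeta Y_J-J\psi(-c\zeta)\}.$$

**Lemma D.1.** *As $k\to\infty$:*

*(i) the barrier rule loses at least $(cs-o(1))b(m_k)$ units with probability at least $k^{-s^2(c-1)^2-o(1)}$, provided $c\le2$;*

*(ii) if $c=1+1/\sqrt2$, then $\mathbb E_0Z^2\le k^{o(1)}$;*

*(iii) if $c=2$, then $\sup Z\le k^{o(1)}$.*

**Proof.** Note that $-\zeta g\ell=(2s^2+o(1))\log k$ and $\zeta(A+\mu)=o(\log k)$.

(i) Let $F$ be the event that $|Y_j-gj|\le A$ for all $j\le\ell$. For i.i.d. gaps with law $P^\zeta$, the walk $Y_j-gj$ is centered with step variance at most $\sigma^2$. By Kolmogorov's inequality, $F$ then has probability at least $3/4$. On $F$, the log likelihood ratio of $P^{c\zeta}$ to $P^\zeta$ over the block is
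$$-(c-1)\zeta Y_\ell-\ell\psi(-c\zeta)+\ell\psi(-\zeta)=s^2\{2(c-1)-c^2+1+o(1)\}\log k=-\{s^2(c-1)^2+o(1)\}\log k .$$
So under uninterrupted thinning to $P^{c\zeta}$, the event $F$ has probability at least $k^{-s^2(c-1)^2-o(1)}$. On $F$, the barrier rule coincides with uninterrupted thinning. The claim follows from (8) and (9).

(ii) Steps of $Y$ are at least $-\mu$, so $Y_J\ge gJ-A-\mu$ on every path. Let $Z'=\exp\{-\zeta Y_J-J\psi(-\zeta)\}$. It has null mean one by optional stopping. Uniformly over paths,
$$\log\frac{Z^2}{Z'}=-(2c-1)\zeta Y_J-2J\psi(-c\zeta)+J\psi(-\zeta)\le\frac J\ell\,s^2\{1-2(c-1)^2\}\log k+o(\log k).$$
The expression in braces vanishes at $c=1+1/\sqrt2$. Hence $\mathbb E_0Z^2\le k^{o(1)}\,\mathbb E_0Z'=k^{o(1)}$.

(iii) The same bound on $Y_J$ gives $\log Z\le(J/\ell)\,s^2(2c-c^2)\log k+o(\log k)$. The first term vanishes at $c=2$. ∎

Now take $c=\kappa=1+1/\sqrt2$. Since $s<1$, we can choose $\alpha$ with $1/2<\alpha<1-s^2/2$. Run the barrier rule with probability $\pi=k^{-\alpha}$, and otherwise leave the block alone. Then $\phi=\pi(Z-1)$, and (10) with (ii) gives $h_k^2\le k^{-2\alpha+o(1)}$, which is summable. By (i), the required loss occurs with probability at least $k^{-\alpha-s^2/2-o(1)}$, which is not summable. This proves (11).

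### D.3 Proof of Theorem 3.2

Let $s_r\uparrow1$. By (11), we can choose successive disjoint finite ranges of block indices, starting as late as we wish, with two properties. With parameter $s_r$, the $h_k^2$ in range $r$ sum to at most $2^{-r}\varepsilon^2/4$. The probabilities of losing at least $(\kappa s_r-1/r)b(m_k)$ units sum to at least one over that range. Use these rules in these ranges, and delete nothing elsewhere.

The recorded blocks are independent. Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. The recorded law is therefore within $\varepsilon/2$ of $\mathbb P_0$. By the second Borel–Cantelli lemma, $\limsup_kL_{m_k}/b(m_k)\ge\kappa$ almost surely. With (2), this settles the online and retrospective cases.

For $\kappa=1$, pass to the oblivious mechanism of Lemma C.1. The rates satisfy $\delta_k^2\le C\log k/m_k$, uniformly in $s$. If the ranges start after block $K$, the divergence in that lemma is at most $C\sum_{k>K}\log k/\sqrt{m_k}$. For large $K$, this adds at most $\varepsilon/2$ in total variation.

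In the oblivious version, consider the loss among the units $i$ with $m_{k-1}<\lceil pi\rceil\le m_k$. When the $k$th coin calls for thinning, this loss is binomial with mean $(s+o(1))b(m_k)$. These losses are independent over $k$, so the second part of (11) holds for them too, and we use them when choosing the ranges. Since $a(\lfloor m_k/p\rfloor)\sim b(m_k)$, the same Borel–Cantelli argument gives $\limsup D_n/a(n)\ge1$. ∎

## E Limits of Count-Based Tests

Fix $R\subseteq\mathbb N^d$ and blocks whose endpoints satisfy $e_{k+1}\ge2e_k$. Let $A_k$ be the event that the recorded count vector lies in $R$ at some time during block $k$.

**Lemma E.1.** *If $\sum_k\mathbb P_0(A_k)=\infty$, then infinitely many $A_k$ occur $\mathbb P_0$-almost surely. In particular, the sum is finite when $R$ defines a level-$u$ test.*

**Proof.** If $g$ is a square-integrable symmetric function of $n$ i.i.d. variables and $m\le n$, then
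$$\operatorname{Var}\,\mathbb E[g\mid\text{first }m\text{ variables}]\le(m/n)\operatorname{Var}g$$
(see Dembo et al., 2001). Indeed, conditioning multiplies the variance of the order-$r$ term of the Hoeffding decomposition by $\binom mr/\binom nr\le m/n$.

For $k<l$, the null probability of $A_l$ given the first $e_{l-1}$ gaps depends only on their total counts. It is therefore symmetric in those gaps. By the inequality above and Cauchy–Schwarz,
$$|\operatorname{Cov}_0(\mathbf 1_{A_k},\mathbf 1_{A_l})|\le2^{-(l-1-k)/2}\sqrt{\mathbb P_0(A_k)\mathbb P_0(A_l)}.$$
Hence $\sum_{k\le K}\mathbf 1_{A_k}$ has variance at most $C$ times its mean. If the mean diverges, Chebyshev's inequality shows that this nondecreasing sum diverges almost surely. ∎

**Lemma E.2.** *Let $U_t\in\mathbb N^{d-1}$ be the recorded treatment counts in $t$ gaps thinned at a common rate in $[0,1/2]$. For $v\in\mathbb Z^{d-1}$, the total variation distance between $U_t$ and $U_t+v$ is at most $C\|v\|_1/\sqrt t$.*

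**Proof.** By the triangle inequality it suffices to treat a coordinate vector $v$. A gap contributes each of $0$ and $v$ with probability at least some $\beta=\beta(\theta_0)>0$. We may therefore generate its contribution, with probability $2\beta$, by a fair choice between $0$ and $v$.

Condition on the number $N\sim\operatorname{Bin}(t,2\beta)$ of such gaps and on all other contributions. The distance between $\operatorname{Bin}(N,1/2)$ and its unit shift equals its largest atom, which is at most $(N+1)^{-1/2}$. The expectation of this bound is at most $(2\beta t)^{-1/2}$. ∎

**Proof of Theorem 3.4(a).** Use the blocks of appendix D. Run the barrier rule with $c=2$ with probability $\pi=k^{-\alpha}$, where $0<\alpha<1-s^2$. By Lemma D.1(iii), the block density $1-\pi+\pi Z$ is at most 2 for large $k$. By Lemma D.1(i), the probabilities of losing at least $(2s-o(1))b(m_k)$ units have infinite sum.

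Letting $s\uparrow1$ over successive ranges, as in section D.3, we obtain for every $K$ an online mechanism with $\limsup D_n/a(n)\ge2$ almost surely. It deletes nothing before block $K$, and its recorded blocks are independent with densities at most 2. Let $Q$ be its recorded law.

Let $z$ be the vector of recorded treatment counts at the end of block $k-2$, and put $F(z)=\mathbb P_0(A_k\mid z)$. The density bound for blocks $k-1$ and $k$ gives $Q(A_k)\le4\,\mathbb E_QF(z)$. Applied to each earlier block separately, it gives
$$\mathbb E_Q\|z-\mathbb E_0z\|_1\le C\sum_{l\le k-2}\sqrt{\ell_l}\le C\sqrt{m_{k-2}} .$$
The same bound holds under $\mathbb P_0$. By Lemma E.2 applied to block $k-1$, we have $|F(z)-F(z')|\le C\|z-z'\|_1/\sqrt{\ell_{k-1}}$. Comparing $z$ under $Q$ with an independent null copy $z'$ yields
$$Q(A_k)\le4\,\mathbb P_0(A_k)+C\sqrt{m_{k-2}/\ell_{k-1}}\le4\,\mathbb P_0(A_k)+Ck^{-2}.$$
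The rejection probability is thus at most $u+\sum_{k\ge K}(4\,\mathbb P_0(A_k)+Ck^{-2})$. By Lemma E.1, this is at most $u+\varepsilon$ for large $K$. ∎

**Proof of Theorem 3.4(b).** Take $e_k=2^k$ for $k\ge1$. Fix $c'>0$, and thin each block $k\ge K$ at rate
$$\delta_k=c'2^{-k/2}/\sqrt{\log k},$$
where $K$ is large. Delete nothing earlier, and call the recorded law $Q$. Constants below may depend on $c'$, but not on $k$ or $K$.

Fix $k\ge K$ and put $m=2^{k-2}$. Define $Q'$ by replacing the rates in the first $m$ gaps by their average, which is at most $C\delta_k$. Run both mechanisms on the same assignments. In each arm, the two losses over these $m$ gaps have equal means and variances $O(\sqrt m)$. The two recorded count vectors after $m$ gaps therefore differ by $O(m^{1/4})$ in expected $\ell_1$ norm. Block $k-1$ has $m$ gaps, so Lemma E.2 gives
$$|Q(A_k)-Q'(A_k)|\le Cm^{-1/4}.$$

On the first $2^k$ gaps, $Q'$ has density $Z=\exp\{-\sum_j\eta_j(H_j-\mu)-\sum_j\psi(-\eta_j)\}$. Here $\eta_j\ge0$ and $\sigma^2\sum_j\eta_j^2\le C_1/\log k$ for a constant $C_1$. Put $C_2=2C_1+2$ and $t=\log k\ge1$. By Markov's inequality and (5),
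$$Q'(Z>e^{C_2})\le e^{-C_2t}\,\mathbb E_0Z^{1+t}\le\exp\Big(-C_2t+\frac{C_1(1+t)^2}{2\log k}\Big)\le k^{-2}.$$
It follows that
$$Q(A_k)\le e^{C_2}\,\mathbb P_0(A_k)+k^{-2}+C2^{-k/4}.$$
By Lemma E.1, the rejection probability under $Q$ is at most $u+\varepsilon/2$ for large $K$.

Finally, pass to the oblivious mechanism of Lemma C.1. The divergence is at most $C\sum_{k\ge K}2^{-k/2}$, so for large $K$ the rejection probability grows by at most $\varepsilon/2$. For this mechanism $D_n$ is a sum of independent indicators. Its mean is eventually at least $c_0c'\sqrt{n/\log\log n}$, where $c_0>0$ depends only on $p$. Choose $c'=2c/c_0$ and apply the strong law. ∎

**Proof of Theorem 3.4(c).** Reject when $\int e^{-\eta Y_m-m\psi(\eta)}\,\nu(d\eta)\ge1/u$. This statistic is a null supermartingale by (5). It is a function of the counts that decreases in the treated count, so a first crossing can occur only at the arrival of a control. The test is therefore count-based and has level $u$. The argument in appendix A gives $\limsup(-Y_m)/b(m)\le1$ on non-rejection. Now use $L_m=X_m-Y_m$ and the law of the iterated logarithm. ∎

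**Proof of Theorem 3.4(d).** Put $g_k=\min\{h(2^k)/\sigma,\log k\}$, which tends to infinity. Choose successive disjoint finite ranges of indices such that $g_k\ge2^r$ on range $r$. Make them long enough to carry numbers $0<p_k\le1/k$ summing to $2^{-r}$ over range $r$. Below, $k$ runs over these ranges, so that $\sum p_k<\infty$ and $\sum g_kp_k=\infty$.

Let $\bar\Phi$ and $\varphi$ be the standard normal tail and density, and define $z_k$ by $\bar\Phi(z_k)=p_k$. Reject if
$$Y_{2^k}\le-\sigma2^{k/2}z_k$$
for some $k$. As in (c), this test is count-based. By the Berry–Esseen theorem, the $k$th event has null probability $p_k+O(2^{-k/2})$. Discarding finitely many $k$ therefore gives level $u$. We may also assume $z_k\ge\sqrt{\log k}$, because $p_k\le1/k$.

Let $t_k=g_k/\sqrt{\log k}$, so that $t_k\le z_k$. Then
$$\bar\Phi(z_k-t_k)\ge t_k\varphi(z_k)\ge t_kz_k\bar\Phi(z_k)\ge g_kp_k .$$
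The right side has infinite sum. By the Berry–Esseen theorem and Lemma E.1, applied to the assigned stream with dyadic blocks, almost surely
$$X_{2^k}\le-\sigma2^{k/2}(z_k-t_k)\quad\text{for infinitely many }k.$$
On the event in the theorem, $L_{2^k}\ge D_{2^k}\ge\sigma2^{k/2}t_k$ for all large $k$. Hence $Y_{2^k}=X_{2^k}-L_{2^k}$ crosses the boundary, and the test rejects. ∎
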